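\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}

\title{Two--band random matrices: the parity effect from a sum rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Unitary invariant ensembles with weight $\exp\{-2Nv\}$ are considered, where $v$ is a fixed even polynomial whose Dyson density occupies two bands. A short proof is given of the Kanzieper--Freilikher formula for the smoothed `density--density' correlator, including its dependence on the parity of $N$. The smoothed square of an eigenfunction is read off from the difference of two loop equations, and one exact sum rule then supplies everything else. Period--two behavior of the recurrence coefficients is derived rather than assumed, and critical potentials are allowed. The sine law at points of positive density and the Airy law at square--root edges are also proved. At an edge of any order, the rescaled kernel is shown to agree asymptotically, in mean square, with that of a single--band ensemble; the multicritical limit itself is not computed.
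\end{abstract}

\maketitle

\section{Introduction}

A Hermitian random matrix ${\bf H}$ confined by a potential with two deep wells has a gap in its spectrum. We consider the joint eigenvalue distribution
\begin{equation}
P(x_1,\dots,x_N)={\cal Z}_N^{-1}\prod_{i<j}(x_i-x_j)^2\prod_{k}e^{-2V(x_k)},\qquad V=Nv,
\label{model}
\end{equation}
where $v$ is a fixed real even polynomial with positive leading coefficient. The factor $N$ keeps the spectrum in place as $N\to\infty$. The Dyson density $\rho$ is the probability density minimizing $2\int v\rho-\iint\log|x-y|\rho(x)\rho(y)$. Our only further assumption is that its support is
\begin{equation}
S=[-b,-a]\cup[a,b],\qquad 0<a<b.
\label{support}
\end{equation}

Kanzieper and Freilikher \cite{KF} found that the gap leaves local correlations unchanged, while the smoothed `density--density' correlator obeys a universal law involving only $a$, $b$ and $(-1)^N$. The case of even $N$ had been obtained by Deo \cite{Deo} from an ansatz for the orthogonal polynomials; see also Ref.~\cite{BD}. The derivation in Ref.~\cite{KF} takes as its starting point that the recurrence coefficients split into two slowly varying branches. Bonnet, David and Eynard \cite{BDE} later explained the parity effect, heuristically, by the discreteness of the number of levels in a band.

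Three rigorous routes are known, all of which reach beyond polynomial potentials. The first inserts Riemann--Hilbert asymptotics of orthogonal polynomials \cite{BI,DKMVZ} into the kernel and averages the oscillations \cite{Pastur}. The second expands the partition function at fixed band occupations and sums the result into a theta function \cite{Shch,BG}. The third, and the closest to ours, is that of Albeverio, Pastur and Shcherbina \cite{APS}, who construct a $1/N$ expansion of the recurrence coefficients for non--critical potentials. The idea of comparing loop equations in consecutive dimensions, and the limit of the smoothed squared eigenfunctions, should be credited to them. For local universality see Refs.~\cite{DKMVZ,PS,BH}.

The purpose of this paper is to show that the two--band law needs neither pointwise asymptotics, nor an expansion in $1/N$, nor any information on how the recurrence coefficients or the Dyson density vary with parameters. A weak limit is identified by showing that a rational function has no poles. The parity then enters through the fact that an odd polynomial is divisible by $x$. No non--criticality condition is used.

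The results are stated in Sec.~II. The global law is proved in Sec.~III and assembled in Sec.~V; it does not depend on Sec.~IV, which treats local correlations. Apart from textbook analysis, we take from the literature only the description of $\rho$ and the finite--$N$ formulas recalled in Sec.~II.

\section{General relations}

Put $U(z)=\int\log|z-y|\rho(y)dy$ and $G(z)=\int\rho(y)dy/(z-y)$. The following facts are classical for polynomial potentials, whatever the number of bands \cite{ST,DKM}. The minimizer is unique, and hence even in our case. The function $q=(v'-G)^2$ is a real polynomial, and $\pi\rho=\sqrt{\max(-q,0)}$; in particular $U$ is continuous on $\mathbb C$. After adding a constant to $v$,
\begin{equation}
W:=v-U=0\ \text{ on }S,\qquad W\ge0\ \text{ on }\mathbb R .
\label{EL}
\end{equation}
Under Eq.~(\ref{support}), the zeros of $q$ of odd order are exactly $\pm a,\pm b$. Therefore
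\begin{equation}
v'-G=hR,\qquad R(z)=\sqrt{(z^2-a^2)(z^2-b^2)},\qquad \pi\rho=|hR|\ \text{ on }S,
\label{hR}
\end{equation}
with a real polynomial $h\not\equiv0$. Here $R$ is analytic off $S$ and $R\sim z^2$ at infinity, so that $R$ is even and $R(0)=-ab$. We allow $h$ to have zeros on $S$, and $W$ to have zeros off $S$.

Let $P_n$ be the orthonormal polynomials for the weight $e^{-2V}$, and let $\varphi_n=P_ne^{-V}$. They have the parity of $n$ and satisfy
\begin{equation}
x\varphi_n=c_{n+1}\varphi_{n+1}+c_n\varphi_{n-1},\qquad c_0=0,\quad c_n>0\ \ (n\ge1).
\label{rec}
\end{equation}
The ensemble of $n$ levels with the same weight $e^{-2V}$ is determinantal \cite{Mehta}, with kernel
\begin{equation}
K_n(x,y)=\sum_{j<n}\varphi_j(x)\varphi_j(y)
=c_n\frac{\varphi_n(x)\varphi_{n-1}(y)-\varphi_{n-1}(x)\varphi_n(y)}{x-y}.
\label{CD}
\end{equation}
Its connected `density--density' correlator equals $-K_n(x,y)^2$ for $x\ne y$, and
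\begin{equation}
\Cov\big(\Tr f({\bf H}),\Tr g({\bf H})\big)=\frac12\iint[f(x)-f(y)][g(x)-g(y)]K_n(x,y)^2dx\,dy .
\label{cov}
\end{equation}

Smoothing means integration against a fixed test function. We write $f_N\rightharpoonup f$ if $\int Ff_N\to\int Ff$ for every continuous $F$ of at most polynomial growth.

\medskip
\noindent{\bf Theorem.} {\it Assume Eqs.~(\ref{model}) and (\ref{support}).}

(a) {\it As $N\to\infty$ through integers of a fixed parity, $(x-y)^2K_N(x,y)^2\rightharpoonup\Lambda(x,y)$, where $\Lambda$ vanishes off $S\times S$, and on $S\times S$}
\begin{equation}
\Lambda(x,y)=\frac{\sgn(xy)}{2\pi^2}\,
\frac{(xy-a^2)(b^2-xy)+(-1)^Nab\,(x-y)^2}{|R(x)|\,|R(y)|}.
\label{main}
\end{equation}

(b) {\it If $\rho(x_0)>0$, then locally uniformly in real $s,t$,}
\begin{equation}
\frac1NK_N\Big(x_0+\frac sN,x_0+\frac tN\Big)\to\frac{\sin[\pi\rho(x_0)(s-t)]}{\pi(s-t)} .
\label{sine}
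\end{equation}

(c) {\it Let $x_*$ be an end point of $S$ with $h(x_*)\neq0$, and define the real number $\ell$ by $\ell^3N^2q'(x_*)=1$. Then locally uniformly in real $s,t$,}
\begin{equation}
|\ell|K_N(x_*+\ell s,x_*+\ell t)\to K_{\Ai}(s,t)=\frac{\Ai(s)\Ai'(t)-\Ai'(s)\Ai(t)}{s-t}.
\label{airy}
\end{equation}

(d) {\it Consider the unitary ensemble of $\lceil N/2\rceil$ levels $\lambda>0$ with weight $\lambda^{-1/2}e^{-2V(\sqrt\lambda)}$. Its Dyson density occupies the single band $[a^2,b^2]$, with the same edge exponents as $\rho$. Let $\widetilde K_N$ be its kernel in the variable $x=\sqrt\lambda$. For any $x_N\to x_0\in[a,b]$ and any $\ell_N\to0^+$,}
\begin{equation}
\ell_N\,(K_N-\widetilde K_N)(x_N+\ell_Ns,x_N+\ell_Nt)\to0\quad\text{in }L^2_{\rm loc}(\mathbb R^2).
\label{fold}
\end{equation}

\medskip
Part (a) is the global law of Ref.~\cite{KF}, where $a,b$ are denoted ${\cal D}_N^-,{\cal D}_N^+$. Parts (b)--(d) express the insensitivity of local correlations to the gap. At a multicritical edge, Ref.~\cite{KF} also takes over an explicit single--band kernel from an earlier paper. We do not prove that formula, and Sec.~IV explains why it cannot hold.

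\section{Smoothed products of eigenfunctions}

\subsection{Confinement to the bands}

We begin with a form of the weighted Bernstein--Walsh inequality \cite{ST}.

\medskip
\noindent{\bf Lemma 1.} {\it Fix an integer $k\ge0$ and $\delta>0$. There are numbers $\epsilon_N\to0$ such that every polynomial $p$ of degree at most $2N+2k$ obeys}
\begin{equation}
\int_{\dist(x,S)>\delta}|p|e^{-2V}dx\le\epsilon_N\int_S|p|e^{-2V}dx .
\end{equation}

{\it Proof.} Each band carries mass $1/2$, so $\Phi(z)=\exp\{2\int\log(z-y)\rho(y)dy\}$ is single--valued off $S$. Moreover $|\Phi|=e^{2U}$, and $\Phi\sim z^2$ at infinity. Apply Cauchy's formula to $p/\Phi^{N+k+1}$, which vanishes at infinity, and shrink the contour onto $S$, where $U=v$. This gives
\begin{equation}
|p(z)|\le C_k\frac{e^{2(N+k+1)U(z)}}{\dist(z,S)}\int_S|p|e^{-2V}dx,\qquad z\in\mathbb C\setminus S .
\label{BW}
\end{equation}
We may thus take $\epsilon_N=C_k\delta^{-1}\int_{\mathbb R\setminus S}e^{-2NW+2(k+1)U}dx$. The function $W\geq0$ grows like $v$, and it has finitely many zeros off $S$ because $W'=hR$ there. So $\epsilon_N\to0$ by dominated convergence. $\square$

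\medskip
Take $p=x^{2j}P_n^2$. Uniformly in $n\le N+k$, the region outside any neighborhood of $S$ contributes $o(1)$ to each moment of $\varphi_n^2$. In particular, these moments are bounded, and so is $c_n$, since by Eq.~(\ref{rec})
\begin{equation}
c_n^2+c_{n+1}^2=\int x^2\varphi_n^2\,dx .
\label{second}
\end{equation}

We shall also use the familiar fact that $\rho$ is the limiting level density \cite{BPS},
\begin{equation}
N^{-1}K_N(x,x)\rightharpoonup\rho(x).
\label{LLN}
\end{equation}
For completeness, Appendix A derives it from Eq.~(\ref{BW}).

\subsection{Squares}

\noindent{\bf Lemma 2.} {\it If $n-N$ is fixed, then $\varphi_n^2\rightharpoonup\omega$, where $\omega(x)=|x|/(\pi|R(x)|)$ on $S$ and $\omega=0$ elsewhere.}

\medskip
{\it Proof.} For non--real $z$, let $G_n(z)$ be the mean of $X=\sum_i(z-x_i)^{-1}$ in the $n$--level ensemble, and let $\sigma_n(z)=\langle X^2\rangle-\langle X\rangle^2$. Introduce the polynomials
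\begin{equation}
A_n={\cal T}[\varphi_n^2],\qquad\text{where}\quad {\cal T}[F](z)=2\int\frac{V'(z)-V'(t)}{z-t}F(t)\,dt .
\end{equation}
The integral of $\sum_i\partial_{x_i}[(z-x_i)^{-1}P(x_1,\dots,x_n)]$ vanishes, which says that $\langle X^2\rangle=2\langle\sum_iV'(x_i)/(z-x_i)\rangle$. This is the first loop equation, and it can be written as
\begin{equation}
(V'-G_n)^2+\sigma_n=V'^2-\sum_{j<n}A_j=:Q_n .
\label{loop}
\end{equation}
By Eq.~(\ref{CD}), $\iint(x-y)^2K_n^2=2c_n^2$. Hence Eq.~(\ref{cov}) gives $|\sigma_n|\le c_n^2/|\operatorname{Im}z|^4=O(1)$. Subtracting Eq.~(\ref{loop}) for $n$ and for $n+1$, we get
\begin{equation}
(2V'-G_n-G_{n+1})(z)\int\frac{\varphi_n^2(t)\,dt}{z-t}=A_n(z)+O(1).
\label{diff}
\end{equation}

By Lemma 1, any sequence of values of $N$ has a subsequence along which $\varphi_n^2dx\rightharpoonup\mu$, an even probability measure on $S$. Put $g(z)=\int d\mu(t)/(z-t)$. Divide Eq.~(\ref{diff}) by $2N$ and use Eqs.~(\ref{LLN}) and (\ref{hR}). The result is that $hRg=\lim A_n/2N$ is a real polynomial. So $r=Rg$ is a real rational function.

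This function has no poles off $S$, where $R$ and $g$ are analytic. On $S$, apart from finitely many points, Stieltjes inversion shows that $\mu$ has density $|r|/(\pi|R|)$. A pole of $r$ on $S$ would therefore give $\mu$ infinite mass. Thus $r$ is a polynomial. It is odd and $r\sim z$ at infinity, so $r=z$. Since $\omega$ already has total mass one, $\mu=\omega\,dx$, whatever the subsequence. $\square$

\medskip
The proof shows that $\int\omega(t)dt/(z-t)=z/R(z)$ and that $A_n/N\to2zh$. Expanding $z/R$ at infinity and at the origin yields
\begin{equation}
\int x^2\omega\,dx=\frac{a^2+b^2}2,\qquad\int\frac{\omega}{x^2}\,dx=\frac1{ab}.
\label{moments}
\end{equation}

\subsection{The mixed product and the sum rule}

\noindent{\bf Lemma 3.} {\it As $N\to\infty$ with fixed parity,}
\begin{equation}
c_N\to\frac{b-(-1)^Na}2,\qquad
2c_N\varphi_N\varphi_{N-1}\rightharpoonup\frac{x^2-(-1)^Nab}{x}\,\omega(x).
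\label{mixed}
\end{equation}

{\it Proof.} Pass to a subsequence on which $c_N\to c$ and $c_N^2-c_{N+1}^2\to d$. Squaring $c_{N+1}\varphi_{N+1}=x\varphi_N-c_N\varphi_{N-1}$ and using Lemma 2, we find
\begin{equation}
2c_Nx\varphi_N\varphi_{N-1}=x^2\varphi_N^2+c_N^2\varphi_{N-1}^2-c_{N+1}^2\varphi_{N+1}^2\rightharpoonup(x^2+d)\,\omega .
\label{square}
\end{equation}
This limit may be divided by $x$ or by $x^2$. Indeed, both $P_NP_{N-1}$ and $P_NP_{N-1}/x$ are polynomials, with $\int_S|p|e^{-2V}$ at most $1$ and $1/a$, respectively. By Lemma 1, the region $|x|<a/2$ contributes $o(1)$ in either case.

The constant $d$ is fixed by the exact sum rule
\begin{equation}
2c_N\int\frac{\varphi_N\varphi_{N-1}}{x}\,dx=1-(-1)^N .
\label{sumrule}
\end{equation}
For even $N$ it holds because $P_{N-1}/x$ is a polynomial of degree $N-2$, orthogonal to $P_N$. For odd $N$ it holds because $c_NP_N/x$ is a polynomial with the same leading term as $P_{N-1}$.

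By Eqs.~(\ref{square}) and (\ref{moments}), the left side of Eq.~(\ref{sumrule}) tends to $1+d/(ab)$. Hence $d=-(-1)^Nab$. Equations (\ref{second}) and (\ref{moments}) give $2c^2-d=(a^2+b^2)/2$, so $2c=b-(-1)^Na$. Neither value depends on the subsequence. $\square$

\section{Local eigenvalue correlations}

As in Ref.~\cite{KF}, local correlations will be read off from a differential equation of the Shohat type \cite{Shohat}. We keep it as a first--order system, which lets us control the normalization of the kernel.

For $m=N-1$ or $N$, expansion of $P_m'$ in $P_0,\dots,P_{N-1}$ and integration by parts give $P_m'(x)e^{-V(x)}=2\int V'(t)\varphi_m(t)K_N(x,t)dt$. Write $V'(t)=V'(x)+[V'(t)-V'(x)]$ and insert Eq.~(\ref{CD}). With $B_n=V'+c_n{\cal T}[\varphi_n\varphi_{n-1}]$, the outcome is
\begin{equation}
\Psi'=ND_N\Psi,\qquad
\Psi=\sqrt{c_N}\begin{pmatrix}\varphi_N\\ \varphi_{N-1}\end{pmatrix},\qquad
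D_N=\frac1N\begin{pmatrix}-B_N&c_NA_N\\-c_NA_{N-1}&B_N\end{pmatrix}.
\label{ODE}
\end{equation}
The matrix $D_N$ is traceless. By Sec.~III\,A, its entries are polynomials of bounded degree with bounded coefficients. The kernel is
\begin{equation}
K_N(x,y)=\frac{\det(\Psi(x),\Psi(y))}{x-y},\qquad K_N(x,x)=N\det(D_N\Psi,\Psi).
\label{Kdet}
\end{equation}

To find $\det D_N$, apply the identity $x{\cal T}[F]-{\cal T}[tF]=2V'\int F-2\int V'F$ to $F=\varphi_n^2$ and to $F=c_n\varphi_n\varphi_{n-1}$. Integration by parts shows that $2\int V'F$ equals $0$ and $n$, respectively. Together with Eq.~(\ref{rec}), this yields the known compatibility relations \cite{CI}
\[
B_{n+1}+B_n=xA_n,\qquad x(B_{n+1}-B_n)=c_{n+1}^2A_{n+1}-c_n^2A_{n-1}-1 .
\]
Multiply them, cancel $x$, and sum over $n<N$. The sum telescopes to $B_N^2-c_N^2A_NA_{N-1}=Q_N$. By Eqs.~(\ref{loop}) and (\ref{LLN}), therefore,
\begin{equation}
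-\det D_N=Q_N/N^2\to q\quad\text{coefficientwise}.
\label{detD}
\end{equation}

(i) {\it Bulk.} Let $I$ be a compact interval around $x_0$ on which $\rho>0$. The quadratic form $u\mapsto\det(D_Nu,u)$ has determinant $\det D_N\to\pi^2\rho^2$, so it is uniformly definite on $I$ for large $N$. Hence $N|\Psi|^2\le CK_N(x,x)$. As $D_N^2$ is a scalar matrix,
\[
\Big|\frac d{dx}K_N(x,x)\Big|=N|\det(D_N'\Psi,\Psi)|\le C'K_N(x,x).
\]
The functions $K_N(x,x)/N$ have integral at most one, so they are bounded and equicontinuous on $I$. By Eq.~(\ref{LLN}) they converge to $\rho$ uniformly there. In particular, $\Psi$ is bounded on $I$.

Put $D=D_N(x_0)$, $\kappa=\sqrt{\det D}$ and $u=\Psi(x_0)$. For bounded $s$, Eq.~(\ref{ODE}) gives $\Psi(x_0+s/N)=e^{sD}u+O(1/N)$, with the same error for the $s$--derivative. Since $e^{sD}=\cos\kappa s+\kappa^{-1}D\sin\kappa s$ has determinant one,
\[
\det(e^{sD}u,e^{tD}u)=\frac{\sin\kappa(s-t)}{\kappa}\,\frac{K_N(x_0,x_0)}N .
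\]
The estimate on the derivative permits division by $s-t$. As $\kappa\to\pi\rho(x_0)$, part (b) follows.

(ii) {\it Square--root edges.} Here Eq.~(\ref{ODE}) rescales to the Airy equation. Positivity of the level density selects the solution, and Eq.~(\ref{loop}) fixes its amplitude. The details, which prove part (c), are in Appendix B.

(iii) {\it Edges of any order.} We use the classical splitting of an even weight into even and odd sectors; see, e.g., Ref.~\cite{BF}. The polynomials $P_{2j}(\sqrt\lambda)$ are orthonormal for the weight in part (d). Thus, for $x,y>0$,
\[
\widetilde K_N(x,y)=2\sum_{2j<N}\varphi_{2j}(x)\varphi_{2j}(y)=K_N(x,y)+K_N(x,-y).
\]
The Dyson density of that ensemble is the image of $\rho$ under $\lambda=x^2$. Indeed, $2v(x)-\int\log|x^2-y^2|\rho(y)dy=2W(x)$, so its variational conditions reduce to Eq.~(\ref{EL}).

By Eq.~(\ref{Kdet}) and parity, $|K_N(x,-y)|\le|\Psi(x)||\Psi(y)|/a$ for $x,y\ge a/2$. If the intervals $I_N$ shrink to $x_0\in[a,b]$, then for large $N$
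\[
\|K_N-\widetilde K_N\|_{L^2(I_N\times I_N)}\le\frac{c_N}a\int_{I_N}(\varphi_N^2+\varphi_{N-1}^2)\,dx .
\]
The right side tends to zero, because the limit in Lemma 2 has no atoms. The left side is invariant under the rescaling in Eq.~(\ref{fold}). This proves part (d); the negative band is covered by reflection.

Consequently, whenever one of the two kernels has a local scaling limit in $L^2_{\rm loc}$, the other has the same limit. If $\rho$ vanishes at the edge with exponent $m+1/2$ and $m>0$, finding that limit is a single--band problem, which we do not treat. Edges of this kind are described by the Painlev\'e~I hierarchy \cite{CV,DDL}.

The Bessel--function kernel proposed for this case in Ref.~\cite{KF97}, and quoted in Ref.~\cite{KF}, cannot be the limit. As derived from Eqs.~(29) and (30) of Ref.~\cite{KF97}, it has the form $k(s,t)=\det(u(s),u(t))/(s-t)$, where $u\ne0$, $u_1'=s^mu_2$ and $u_2'=s^{m+1}u_1$. For $m>0$ this gives $k(0,0)=0$. A continuous limit of the kernels $K_N$ is positive semidefinite, so $k(0,t)$ would vanish for all $t$. Then $u(t)$ would keep a fixed direction. This is impossible, since the eigenvectors $(1,\pm\sqrt t)$ of the system vary with $t$.

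\section{Smoothed `density--density' correlator}

Part (a) now follows by substitution. According to Eq.~(\ref{CD}),
\[
(x-y)^2K_N^2=c_N^2\big[\varphi_N^2(x)\varphi_{N-1}^2(y)+\varphi_{N-1}^2(x)\varphi_N^2(y)\big]
-2c_N^2(\varphi_N\varphi_{N-1})(x)\,(\varphi_N\varphi_{N-1})(y).
\]
Each term is a function of $x$ times a function of $y$, and each factor has bounded absolute moments. The limits in Lemmas 2 and 3 may therefore be multiplied. With $d=-(-1)^Nab$ and $4c^2=a^2+b^2+2d$, we obtain
\[
(x-y)^2K_N^2\rightharpoonup\frac{\omega(x)\omega(y)}{2xy}\big[4c^2xy-(x^2+d)(y^2+d)\big].
\]
Since $d^2=a^2b^2$, the bracket equals $(xy-a^2)(b^2-xy)-d(x-y)^2$. This is Eq.~(\ref{main}). $\square$

In terms of the density fluctuation $\delta\nu_N$, the result for distinct $x,y\in S$ reads
\begin{equation}
\overline{\langle\delta\nu_N(x)\delta\nu_N(y)\rangle}
=-\frac{\sgn(xy)}{2\pi^2|R(x)||R(y)|}\left\{\frac{(xy-a^2)(b^2-xy)}{(x-y)^2}+(-1)^Nab\right\},
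\label{KFlaw}
\end{equation}
which is the formula of Ref.~\cite{KF}. Part (a) also covers test functions with overlapping supports. If $f,g$ are $C^1$ with polynomially bounded derivatives, Eq.~(\ref{cov}) gives
\begin{equation}
\Cov\big(\Tr f({\bf H}),\Tr g({\bf H})\big)
=\frac12\iint\frac{f(x)-f(y)}{x-y}\,\frac{g(x)-g(y)}{x-y}\,\Lambda(x,y)\,dx\,dy+o(1).
\end{equation}

If $b\to\infty$ in Eq.~(\ref{KFlaw}) with $a,x,y$ fixed, the parity term is $O(1/b)$. What remains is the expression for an unbounded spectrum,
\[
-\frac{\sgn(xy)}{2\pi^2(x-y)^2}\,\frac{xy-a^2}{\sqrt{(x^2-a^2)(y^2-a^2)}} .
\]
Its relevance to real chaotic systems, conjectured in Ref.~\cite{KF}, is not addressed here.

\section{Concluding remarks}

For a fixed even polynomial potential with two bands, the global law has been reduced to two identities. The difference of loop equations, Eq.~(\ref{diff}), shows that one added level is spread over the bands with the density $\omega$, which is the same for even and odd $N$. The sum rule, Eq.~(\ref{sumrule}), determines the one remaining constant and is the only place where $(-1)^N$ enters. The two branches of the recurrence coefficients, and their order, come out as a consequence.

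The argument also shows where universality comes from. Beyond $a$ and $b$, the limiting equation depends on the potential only through polynomials, and these drop out once $r$ is known to have no poles. Zeros of $h$ on the bands make no difference to that step, which is why critical potentials need no separate treatment. Exact evenness of $v$, on the other hand, is essential to the sum rule. Without it, the parity factor is in general replaced by a quasi--periodic function of $N$ \cite{BDE,Pastur}.

\appendix

\section{The mean level density}

We prove that, for each fixed $k$,
\begin{equation}
\int x^kK_N(x,x)\,dx=N\int x^k\rho\,dx+O(\log N).
\label{rate}
\end{equation}
Since $\rho$ has compact support, this implies Eq.~(\ref{LLN}). Only Eq.~(\ref{BW}) and the boundedness of $c_n$ are used. The rate is needed only in Appendix B.

Choose $\xi_1,\dots,\xi_N\in S$ with $\int_{-\infty}^{\xi_j}\rho=j/N$. For real $x$, the function $L(y)=\log\max(|x-y|,1/N)$ has variation at most $2\log(1+2bN)$ on $[-b,b]$. The counting function of the $\xi_j$ differs from $N\int_{-\infty}^y\rho$ by at most one, so
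\[
\sum_j\log|x-\xi_j|\le N\int L\rho\,dy+2\log(1+2bN)\le NU(x)+2\max\rho+2\log(1+2bN).
\]
The squared norm of $\prod_j(x-\xi_j)$ in $L^2(e^{-2V}dx)$ is thus at most $CN^4\int e^{-2NW}dx\le C'N^4$. The monic orthogonal polynomial $\prod_j(x-z_j)$ of degree $N$ has the least norm among monic polynomials, so it obeys the same bound.

Let $J$ be the Jacobi matrix of Eq.~(\ref{rec}). The $z_j$ are the eigenvalues of its upper left $N\times N$ block $J_N$, and so they are bounded uniformly in $N$. On a fixed large circle centered at the origin, consider
\[
\sum_j\log|z-z_j|-NU(z)=-\operatorname{Re}\sum_{k\ge1}\frac{\Tr J_N^k-N\int x^k\rho\,dx}{kz^k}.
\]
This function has mean zero. By Eq.~(\ref{BW}) with $p=\prod_j(x-z_j)^2$, it is at most $C\log N$. Its $L^1$ norm, and hence each Fourier coefficient, is therefore $O(\log N)$.

Finally, $\int x^kK_N(x,x)dx=\sum_{n<N}(J^k)_{nn}$. This sum differs from $\Tr J_N^k$ only in its last $k$ terms, each of which is bounded. Equation (\ref{rate}) follows.

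\section{The Airy law}

Here $|\ell|$ is of order $N^{-2/3}$. Since $Q_N=V'^2-{\cal T}[K_N(t,t)]$, Eq.~(\ref{rate}) sharpens Eq.~(\ref{detD}) to $Q_N/N^2=q+O(N^{-1}\log N)$. Hence
\begin{equation}
\ell^2Q_N(x_*+\ell t)\to t\quad\text{locally uniformly in }t\in\mathbb C .
\label{Qedge}
\end{equation}
It suffices to prove Eq.~(\ref{airy}) along some subsequence of any given sequence of values of $N$.

{\it Shape of the kernel.} Set $u(t)=T\Psi(x_*+\ell t)$, where
\[
T=\begin{pmatrix}1&0\\0&N\ell\end{pmatrix}
\begin{pmatrix}1&0\\-B_N(x_*)/N&c_NA_N(x_*)/N\end{pmatrix}.
\]
The second factor and its inverse are bounded, by Lemma 3 and because $A_N(x_*)/N\to2x_*h(x_*)\ne0$. We have $u'=Mu$ with $M(t)=N\ell\,TD_N(x_*+\ell t)T^{-1}$. The first row of $M(0)$ is $(0,1)$, and for bounded $t$ this row changes by $O(N\ell^2)=o(1)$. Also $\Tr M=0$ and, by Eq.~(\ref{Qedge}), $\det M\to-t$. It follows that
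\[
M(t)\to\begin{pmatrix}0&1\\t&0\end{pmatrix}.
\]
Along a subsequence, then, $u/|u(0)|$ converges locally in $C^1$ to $(w,w')$, where $w''=tw$ and $w\not\equiv0$. By Eq.~(\ref{Kdet}), there are real numbers $\gamma_N$ such that
\[
|\ell|K_N(x_*+\ell s,x_*+\ell t)=\gamma_N\left[\frac{w(s)w'(t)-w'(s)w(t)}{s-t}+o(1)\right].
\]

On the diagonal the fraction equals $w'^2-tw^2$, which cannot change sign because $K_N(x,x)>0$. This expression is positive for $t<0$, and its derivative is $-w^2$. So $w$ is square integrable at $+\infty$, and must be a multiple of $\Ai$. Absorbing the multiple into $\gamma_N$, we find that the rescaled kernel is $\gamma_N[K_{\Ai}+o(1)]$ with $\gamma_N>0$.

{\it Amplitude.} Let $\nu_N(t)$ be the diagonal of the rescaled kernel. For fixed $\eta\ge1$ and $z=x_*+i\ell\eta$, put
\[
Y_N=\ell\,(V'-G_N)(z),\qquad \Pi_N(\eta)=\int\frac{\eta\,\nu_N(t)\,dt}{t^2+\eta^2}.
\]
Then $\operatorname{Im}Y_N=\Pi_N(\eta)+O(N\ell^2)$. Equation (\ref{cov}) and the relation $\int K_N(x,y)^2dy=K_N(x,x)$ give $\ell^2|\sigma_N(z)|\le2\Pi_N(\eta)/\eta$. Thus Eqs.~(\ref{loop}) and (\ref{Qedge}) imply
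\[
|Y_N^2-i\eta|\le2|Y_N|/\eta+o(1).
\]
For large $N$, this gives first $|Y_N|\le3\sqrt\eta$, and then $Y_N=\pm\sqrt{i\eta}+O(1/\eta)$ with an absolute constant. Since $\Pi_N\ge0$, for each large $\eta$ and all sufficiently large $N$ we have
\begin{equation}
\Pi_N(\eta)=\sqrt{\eta/2}+O(1/\eta).
\label{poisson}
\end{equation}

In particular $\gamma_N$ is bounded, and we may assume that $\gamma_N\to\gamma$. The same estimate controls the tails, because $\int_{|t|>L}t^{-2}\nu_N\,dt\le2\Pi_N(L)/L=O(L^{-1/2})$ for large $N$. We can therefore pass to the limit in Eq.~(\ref{poisson}):
\[
\gamma\int\frac{\eta\,K_{\Ai}(t,t)\,dt}{t^2+\eta^2}=\sqrt{\eta/2}+O(1/\eta).
\]
The function $K_{\Ai}(t,t)$ decays rapidly as $t\to+\infty$ and is asymptotic to $\sqrt{|t|}/\pi$ as $t\to-\infty$. The integral is thus asymptotic to $\sqrt{\eta/2}$ as $\eta\to\infty$. Hence $\gamma=1$, which proves part (c). $\square$

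\end{document}
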